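# Error-Driven Updates versus Convex Surrogates: An Exponential Separation for AP-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

AP-loss trains a ranker with an error-driven update whose error field is not conservative. This leaves open whether some convex loss, given extra parameters and a decoding step, could learn the same rankings. We allow arbitrary parametrizations and decoders, and define the cost of a convex surrogate as its size divided by the excess risk it tolerates.

On a constructed family of tasks with $n$ anchors per image, the AP-loss update of a linear model with fixed offsets and weight decay reaches AP $1/(2\sqrt n)$ in polynomial time. Every convex surrogate that beats a random ordering by $2/n$ on this family has cost $2^{\Omega(\sqrt n)}$.

A gap also occurs in learning a homogeneous halfspace to angle $\epsilon$ from $d$ Gaussian features, when the label advantage varies between $\beta$ and $3\beta$. For $\beta=\epsilon=1/d$, a known perceptron takes polynomial time, while we show that the best convex cost lies between $d^{\Omega(\log d/\log\log d)}$ and $d^{O(\log d)}$. The upper bound comes from a new convex loss. For Gaussian features, this loss has polynomial cost under any fixed Massart noise bound, and it attains error $O(\mathrm{opt})+\epsilon$ at polynomial cost under adversarial label noise.

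## 1. Introduction

A one-stage detector must rank a few foreground anchors above many background anchors, and it is evaluated by Average Precision (AP). Since AP is piecewise constant in the scores, it is usually replaced by a convex surrogate, such as cross-entropy or a structured hinge loss [1, 2].

Chen et al. [3] instead generalize the error-driven update of the perceptron. They prove convergence for linear models on separable data. They also observe that their scheme reproduces gradient descent on the cross-entropy and hinge losses for suitable activations, whereas the error field of AP-loss is not conservative.

That observation concerns the form of the update. It does not show that the update can learn anything that convex minimization cannot, and separable data can be handled by a hinge loss as well. A real separation must exclude every convex loss, including losses with more parameters than the model.

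Three kinds of lower bounds come close to this question. *First*, no convex loss on the scores is calibrated for AP [4], but extra outputs and a decoder remove this obstacle [5]. *Second*, convex margin losses fail under several kinds of label noise [6–10], but these results fix the form of the loss. *Third*, hardness for statistical query (SQ) algorithms rules out general convex surrogates [11]. The expected error-driven update is itself computed by statistical queries, so SQ hardness cannot separate the two.

In this paper, we show that convexity limits sequential learning from noisy signals. Suppose that each piece of information becomes visible only after the previous one has been found. If the signals could be made $A$ times stronger, convexity forces the risk reduction available from successive pieces to shrink by a factor of $A$ at each step. The main contributions are the following:

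- We construct ranking tasks on which the AP-loss update runs in polynomial time, while convex surrogates need exponential cost to beat a random ordering by $2/n$.
- We prove a superpolynomial lower bound on the cost of all convex surrogates for Gaussian halfspaces under heavy Massart noise. Up to a polynomial factor, it is tight to within a doubly logarithmic factor in the exponent.
- We design a single convex loss for Gaussian halfspaces that has polynomial cost under fixed Massart noise and achieves error $O(\mathrm{opt})+\epsilon$ under adversarial noise.

## 2. Related Work

**Surrogates for AP:** Error-driven updates have been extended to other ranking objectives [12]. The transfer from excess surrogate risk to task performance is studied in [13]. Osokin et al. [14] show that consistent surrogates can have exponentially poor transfer, which motivates our notion of cost.

**Convex losses under label noise:** Random noise defeats convex potential boosters [6]. Hinge loss and other margin losses fail under Massart noise [7–9]. Convex margin losses cannot reach error $O(\mathrm{opt})+\epsilon$ even for Gaussian features [10]. Our results differ in two respects. (1) Our lower bounds allow any convex function of any parameters, followed by any decoder. (2) Our upper bound shows that the Gaussian obstructions for fixed Massart noise and adversarial noise disappear in this generality.

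**Statistical queries:** Lemma 1 below is a direct version of the principle of Feldman, Guzmán and Vempala [11] that convex optimization cannot exploit what statistical queries cannot see. Our ranking instance chains the masked parities of [15], and programming a computation into a training rule has precedent in [16]. Near-orthogonality of high-frequency ridge functions is also known [17]. The step that takes us beyond SQ hardness is the amplification in Lemma 2.

**Perceptron and localization:** Noisy halfspaces can be learned by repeatedly restricting attention to a band around the current boundary [7, 8, 18]. Yan and Zhang [19] do this with a perceptron, and non-convex losses also succeed [10, 20]. Our convex loss encodes this localization idea in one objective.

## 3. Method

We first define the two ways of learning and then compare them. All proofs are in the appendix. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

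### 3.1. Ranking Task and AP-Loss

An image consists of $n$ anchors, split into positives $\mathcal P$ and negatives $\mathcal N$. Anchor $i$ has a feature vector $\phi_i$, a fixed offset $o_i$, and score $s_i=o_i+w\cdot\phi_i$. Equivalently, the model is linear with one weight frozen at 1.

Let $f(x)=\min\{1,\max\{0,(x+1)/2\}\}$ be the piecewise step function of [3]. After backpropagation, the update with step size $\eta$ and weight decay $\lambda$ is

$$
w\leftarrow w-\eta\,(g(w)+\lambda w),\qquad
g(w)=\frac1{|\mathcal P|}\sum_{i\in\mathcal P}\sum_{j\in\mathcal N}
\frac{f(s_j-s_i)\,(\phi_j-\phi_i)}{1+\sum_{l\ne i}f(s_l-s_i)}. \tag{1}
$$

Each step uses a fresh image, and $\bar g$ denotes the expectation of $g$.

Our images have one positive anchor. AP is then the reciprocal of its rank, and the interpolation step of [3] has no effect. A random ordering has expected AP $H_n/n$, where $H_n=\sum_{i\le n}1/i$.

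### 3.2. Convex Surrogates

A *convex surrogate* consists of a compact convex set $\mathcal U$ in a Euclidean space, a loss $\ell(u,z)\in[0,1]$, and a decoder. The loss is convex in $u\in\mathcal U$ and measurable in the labeled example $z$. The decoder is an arbitrary map from $\mathcal U$ to predictors. For a distribution $p$, write

$$
L(u,p)=\mathbb E_{z\sim p}\,\ell(u,z),\qquad R(p)=\inf_{u\in\mathcal U}L(u,p).
$$

The surrogate has *size* $m\ge1$ if at least one of the following holds:

- $\mathcal U$ has dimension at most $m$.
- Every $\ell(\cdot,z)$ is Lipschitz with constant $m/\operatorname{diam}\mathcal U$. The dimension is then unrestricted.

It solves a family of tasks with *tolerance* $\delta\in(0,1]$ if, for every $p$ in the family, every $u$ with $L(u,p)\le R(p)+\delta$ decodes to an acceptable predictor. Its *cost* is $m/\delta$.

The surrogate may be tailored to the family, and neither the loss nor the decoder has to be efficiently computable. Polynomial cost is what the usual analysis through excess surrogate risk requires. In the Lipschitz case, for example, the standard bound for stochastic gradient descent is $O((m/\delta)^2)$ steps.

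### 3.3. Analyses

**Separation for AP-loss:** The first result concerns update (1) itself.

**Theorem 1.** *Let $n\ge16$ and $k$ be powers of two with $\log_2n\le k\le n/4$. There is a finite family of distributions over images with $n$ anchors, one positive, features in $[-1,1]^{k^2}$ and offsets in $[-3,3]$, with the following properties.*

*(a) For suitable $\eta,\lambda\ge n^{-O(1)}$, depending only on $n$ and $k$, update (1) started at zero reaches expected AP at least $1/(2k)$ in $n^{O(1)}$ steps, with probability at least $0.99$. The same AP bound holds at every $w$ with $\|w\|_\infty\le2$ and $\|\bar g(w)+\lambda w\|_\infty\le\lambda/(4n)$.*

*(b) Every convex surrogate that guarantees expected AP at least $(H_n+2)/n$ on the family has cost at least $c\,2^{k/8}/n$. Its decoder may output any ranking rule.*

The proof is given in Appendix A2. Taking $k=\sqrt n$, with $n$ a power of four, gives the exponential separation. The second sentence of (a) makes the comparison even: approximate fixed points are compared with approximate minimizers.

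The construction uses the rank denominator in (1). Through it, one block of weights drives the next with a force of order $\gamma$, while the reaction has order $\gamma^2$. This asymmetry is the non-conservative behavior noted in [3].

**Gaussian halfspaces:** Let $\mathcal M(\beta,\kappa)$ contain the distributions with $x\sim N(0,I_d)$ and $y\in\{\pm1\}$ such that, for some unit vector $w^*$,

$$
\beta\le\operatorname{sign}(w^*\!\cdot x)\,\mathbb E[y\mid x]\le\kappa\beta\quad\text{almost surely}.
$$

The case $\kappa=1$ is uniform label noise. The case $\kappa=1/\beta$ is Massart noise with flip probability at most $(1-\beta)/2$. The task is to output a vector at angle at most $\epsilon$ from $w^*$.

This is also a ranking task. For the foreground $\{w^*\!\cdot x>0\}$, a scorer at angle $\alpha$ has population AP satisfying

$$
\alpha^2/(2\pi^2)\le1-\mathrm{AP}\le2\alpha/\pi .
$$

Indeed, a fraction $\alpha/\pi$ of the foreground has negative score, and it is outranked by background of mass at least $\alpha/(2\pi)$. For $\alpha\le\pi/2$, the remaining foreground has precision at least $1-\alpha/\pi$.

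For uniform features on the sphere and flip probability at most $(1-\beta)/2$, the perceptron of [19] reaches angle $\epsilon$ with high probability in time $\tilde O(d^2/(\epsilon\beta^3))$. It applies here after normalizing $x$. For $\kappa=1$, a quadratic loss suffices too, because $\mathbb E[yx]$ is parallel to $w^*$. Letting the advantage vary by a factor of three changes this.

**Theorem 2.** *Let $0<\beta\le1/144$, $0<\epsilon\le1/2$ and $d\ge C\ln(1/\beta)\ln(1/\epsilon)$. Every convex surrogate that guarantees angle at most $\epsilon$ on $\mathcal M(\beta,3)$ has cost at least*

$$
\tfrac14\,\beta^{-N/2},\qquad N=\Big\lfloor\frac{c\,\ln(1/\epsilon)}{\ln\ln(1/(\beta\epsilon))}\Big\rfloor .
$$

The proof is given in Appendix A3. It splits the sign function into frequency bands and evaluates each band along a slightly different direction.

**A nearly matching convex loss:** The function $\max\{|w\cdot x|,\ \sigma(1-y\,v\cdot x)\}$ is jointly convex in $(w,v)$. For small $v$, it trains $v$ only on a band around the boundary of $w$. Stacking such terms gives the following result.

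**Theorem 3.** *Let $0<\beta\le1$, $\kappa\ge1$ and $0<\epsilon\le1/2$. There is an explicit convex surrogate with at most $C_\kappa\,d\ln(1/\epsilon)$ parameters and cost at most $d^{3/2}(2/\beta)^{C_\kappa\ln(1/\epsilon)}$, where $C_\kappa$ depends only on $\kappa$, such that:*

*(a) It guarantees angle at most $\epsilon$ on $\mathcal M(\beta,\kappa)$.*

*(b) With $\beta=\kappa=1$, it guarantees classification error $O(\mathrm{opt})+\epsilon$ for Gaussian features and arbitrary labels. Here $\mathrm{opt}$ is the least error of a homogeneous halfspace, and it need not be known.*

The proof is given in Appendix A4. For fixed $\beta$ and $\kappa=1/\beta$, the cost is polynomial in $d$ and $1/\epsilon$. For $\beta=\epsilon=1/d$ and $\kappa=3$, Theorems 2 and 3 place the best cost between $d^{\Omega(\log d/\log\log d)}$ and $d^{O(\log d)}$.

### 3.4. Scope of the Results

The lower bounds concern convex losses of one example and guarantees obtained through excess risk. They do not exclude non-convex losses, sequences of convex problems, or high-precision minimization of a badly conditioned loss.

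The family in Theorem 1 is artificial, and its polynomial running time has large degree. Theorem 2 concerns a standard model, but its classes are balanced, and the error-driven method that solves it is the band perceptron rather than (1).

## 4. Conclusion

We have shown that the AP-loss update can learn rankings in polynomial time that convex surrogates reach only at exponential cost. The same mechanism gives a quasi-polynomial gap for Gaussian halfspaces under heavy instance-dependent noise. When the noise bound is fixed, that gap disappears, because localization can be written as one convex loss of polynomial cost.

## A1. Amplification

### A1.1. Preliminary

Fix a probability measure $\mu$ on examples and a convex surrogate of size $m$. Distributions are written as bounded densities with respect to $\mu$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mu)$. The densities depend on random secrets that take finitely many values. The function $R$ is concave, being an infimum of linear functions, and takes values in $[0,1]$.

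A random function $D$ is *$\nu$-hidden* from a $\sigma$-field $\mathcal F$ of secrets if

$$
\mathbb E[\langle D,\varphi\rangle^2\mid\mathcal F]\le\nu^2\|\varphi\|^2\quad\text{for all }\varphi\in L^2(\mu).
$$

By Minkowski's inequality, the parameters $\nu$ add when functions are added. The property survives shrinking $\mathcal F$. By Jensen's inequality, it also survives replacing $D$ with $\mathbb E[D\mid\mathcal F']$ for $\mathcal F'\supseteq\mathcal F$.

A sufficient condition is

$$
\mathbb E[\langle D,D'\rangle^2\mid\mathcal F]\le\nu^4, \tag{2}
$$

where $D'$ is a conditionally independent copy of $D$. Indeed, the left side is the squared Hilbert–Schmidt norm of $\mathbb E[D\otimes D\mid\mathcal F]$, which bounds its squared operator norm.

**Lemma 1.** *Let $p$ be a fixed positive density. If $D$ is $\nu$-hidden from the trivial $\sigma$-field and $p+D$ is always a density, then $\mathbb E R(p+D)\ge R(p)-10m\sqrt\nu$.*

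*Proof.* Put $\gamma=m\sqrt\nu$. We may assume $0<\gamma<1$, and we work in the affine hull of $\mathcal U$. Choose a simplex of maximum volume in $\mathcal U$, with vertices $a_i$ and centroid $\bar a$. Every point of $\mathcal U$ has barycentric coordinates in $[-1,1]$, since otherwise exchanging a vertex would increase the volume.

Let $u_0$ minimize $L(\cdot,p)$ over $\mathcal U_0=(1-\gamma)\mathcal U+\gamma\bar a$, a compact subset of the interior of $\mathcal U$. For a bounded convex integrand at an interior point, every subgradient of the expectation is the expectation of a measurable selection of subgradients [21]. Thus we can choose $G(z)\in\partial\ell(u_0,z)$ with $\mathbb E_pG\cdot(u-u_0)\ge0$ on $\mathcal U_0$.

Since $p+D\ge0$, the subgradient inequality gives

$$
L(u,p+D)\ge R(p)+\langle D,\ell(u_0,\cdot)\rangle+\langle D,G\cdot(u-u_0)\rangle
\qquad(u\in\mathcal U_0).
$$

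By convexity, restricting to $\mathcal U_0$ raises the infimum by at most $\gamma$. Hence

$$
\mathbb ER(p+D)\ge R(p)-\gamma-\nu-\mathbb E\sup_{u\in\mathcal U}|\langle D,G\cdot(u-u_0)\rangle| .
$$

In the Lipschitz case, applying hiddenness to each coordinate of $G$ bounds the last term by $m\nu$.

In dimension at most $m$, the supremum is at most $\sum_i|\langle D,G\cdot(a_i-u_0)\rangle|$. The points $\bar a\pm(a_i-u_0)/(2m+2)$ lie in the simplex, so $u_0\pm\gamma(a_i-u_0)/(2m+2)\in\mathcal U$. As $0\le\ell\le1$, it follows that $|G\cdot(a_i-u_0)|\le(2m+2)/\gamma$. The last term is therefore at most $2(m+1)^2\nu/\gamma\le8m\sqrt\nu$. ∎

### A1.2. Bound on the Tolerance

**Lemma 2.** *Let $p$ be a random positive density, let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, and put $M_j=\mathbb E[p\mid\mathcal F_j]$. Let $A>1$, and suppose that:*

*(1) $M_i+A(p-M_j)\ge0$ for $0\le i\le j\le T$;*

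*(2) $p-M_j$ is $\nu$-hidden from $\mathcal F_{j-1}$ for $1\le j\le T$;*

*(3) every $\mathcal F_T$-measurable predictor is unacceptable for $p$ with probability at least $\pi_0$.*

*If a surrogate of size $m$ solves all values of $p$ with tolerance $\delta$, then $\pi_0\delta\le A^{-T-1}+10m\sqrt\nu$.*

*Proof.* Define the densities $Q_j=M_j+A(p-M_j)$ and the gains $\Gamma_j=\mathbb E[R(M_j)-R(Q_j)]$. Direct expansion gives

$$
Q_j=\frac1A\,Q_{j-1}+\Big(1-\frac1A\Big)\big(M_{j-1}+A(p-M_j)\big).
$$

Apply concavity of $R$, and then Lemma 1 conditionally on $\mathcal F_{j-1}$. With $e=10m\sqrt{A\nu}$, we obtain

$$
\mathbb ER(Q_j)\ge\frac1A\,\mathbb ER(Q_{j-1})+\Big(1-\frac1A\Big)\big(\mathbb ER(M_{j-1})-e\big).
$$

Jensen's inequality gives $\mathbb ER(M_j)\le\mathbb ER(M_{j-1})$. Therefore $\Gamma_j\le\Gamma_{j-1}/A+(1-1/A)e$. Since $\Gamma_0\le1$, we have $\Gamma_T\le A^{-T}+e$.

Next, $p=Q_T/A+(1-1/A)M_T$, so concavity gives

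$$
\mathbb E[R(M_T)-R(p)]\le\Gamma_T/A\le A^{-T-1}+10m\sqrt\nu .
$$

For any $\iota>0$, choose an $\mathcal F_T$-measurable $u$ with $L(u,M_T)\le R(M_T)+\iota$. Since $\mathbb EL(u,p)=\mathbb EL(u,M_T)$, its expected excess risk under $p$ is at most the last bound plus $\iota$. That excess is nonnegative, and by condition (3) it exceeds $\delta$ with probability at least $\pi_0$. Letting $\iota\to0$ completes the proof. ∎

## A2. Separation for AP-Loss

We prove Theorem 1.

### A2.1. Construction

Let $\theta_1,\dots,\theta_k$ be independent uniform secrets in $\{\pm1\}^k$. The weights consist of blocks $w_1,\dots,w_k\in\mathbb R^k$. Define the constants $w_0=\theta_0=(-1,\dots,-1)$, and put

$$
t(v,x)=\tfrac12\sum_i x_i(v_i+1),\qquad q=n/k,\qquad\gamma=c\,n^{-7},
$$

with $c$ sufficiently small. We also use

$$
\Lambda(t)=1+4\sum_{r=1}^k(-1)^r\big[(t-r+\tfrac34)_+-(t-r+\tfrac14)_+\big].
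$$

This function satisfies $|\Lambda|\le1$, and it equals $(-1)^r$ within distance $1/4$ of each $r\in\{0,\dots,k\}$. Collecting terms by sign gives $\Lambda=\Lambda_{+1}-\Lambda_{-1}$. Each $\Lambda_\zeta$ is a sum of at most $k+1$ terms $\alpha(t)_+$ with $\alpha$ affine.

**Hint images** have total probability $1/n$. Draw $j,i\in\{1,\dots,k\}$, $x\in\{0,1\}^k$ and $\zeta\in\{\pm1\}$ uniformly. Then draw $y\in\{\pm1\}$ with mean $\frac12(-1)^{t(\theta_{j-1},x)}\theta_{j,i}$. The anchors are:

- one positive with score $0$;
- one negative with score $3+\zeta y\,w_{j,i}$;
- for each term $\alpha_+$ of $\Lambda_\zeta$, one negative with score $-1+2\gamma\,\alpha(t(w_{j-1},x))$;
- negatives with constant score $-2$, bringing the total to $n$.

**Main images** have probability $1-1/n$. The first $\log_2q$ entries of $x\in\mathbb Z^k$ are $1,2,4,\dots,q/2$, and the others are independent and uniform in $\{0,\dots,q-1\}$. Anchor $a\in\{0,\dots,n-1\}$ has score

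$$
\gamma^2\big(a\,t(w_k,x)-a^2/2\big),
$$

so the anchor closest to $t(w_k,x)$ is ranked first. The positive anchor is $b$ with probability

$$
\frac1{2n}\big(1+q\,\mathbf 1\{b\equiv t(\theta_k,x)\bmod q\}\big).
$$

All scores are affine in $w$, with features and offsets in the stated ranges.

### A2.2. Convergence of the Error-Driven Update

Suppose $\|w\|_\infty\le2$. In a hint image we have $|\alpha|\le6k$, and the denominator in (1) equals $2+\gamma\Lambda_\zeta$. Averaging $g$ over $\zeta$ gives

$$
-\frac\gamma8\,y\,\Lambda(t(w_{j-1},x))\,e_{j,i}+O(\gamma^2k^4)
$$

in the supremum norm, where $e_{j,i}$ is a coordinate vector. A main image contributes $O(\gamma^2n^2)$.

Set $\lambda=\gamma/(16nk^2)$ and $\rho=1/(4n)$. For each block we obtain

$$
-\bar g_j(w)/\lambda=c_j(w)\theta_j+E_j(w),\qquad\|E_j(w)\|_\infty=O(\gamma n^6)\le\rho, \tag{3}
$$

where

$$
c_j(w)=\mathbb E_x\big[(-1)^{t(\theta_{j-1},x)}\Lambda(t(w_{j-1},x))\big].
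$$

We always have $|c_j|\le1$. Moreover, $c_j=1$ whenever $\|w_{j-1}-\theta_{j-1}\|_\infty\le3\rho$. In particular, $c_1=1$.

At an approximate fixed point as in the theorem, (3) and induction on $j$ give $\|w_j-\theta_j\|_\infty\le2\rho$ for all $j$.

For the stochastic iterates $w^{(s)}$, take

$$
\eta=c'\lambda/n^3,\qquad S_0=\lceil\ln(12n)/(\eta\lambda)\rceil,\qquad S=kS_0=n^{O(1)}.
$$

Define the accumulated noise by $Z^{(0)}=0$ and

$$
Z^{(s+1)}=(1-\eta\lambda)Z^{(s)}-\eta\big(g(w^{(s)})-\bar g(w^{(s)})\big).
$$

We have $\|g\|_\infty\le1$ for all $w$. Each coordinate of $Z^{(s)}$ is thus a weighted sum of martingale differences bounded by 2, and the squared weights sum to at most $\eta/\lambda$. By Azuma's inequality, $\|Z^{(s)}\|_\infty\le\rho$ for all $s\le S$, except with probability at most

$$
2k^2S\exp\big(-\rho^2\lambda/(8\eta)\big).
$$

This is below $0.01$ for small $c'$.

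On this event, put $v^{(s)}=w^{(s)}-Z^{(s)}$. As long as $\|w^{(s)}\|_\infty\le2$,

$$
v_j^{(s+1)}=(1-\eta\lambda)v_j^{(s)}+\eta\lambda\,(c_j\theta_j+E_j).
$$

By induction, $\|v^{(s)}\|_\infty\le1+\rho$ and $\|w^{(s)}\|_\infty\le2$ throughout.

Suppose $c_j=1$ from time $(j-1)S_0$ onward. Then, from time $jS_0$ onward,

$$
\|v_j^{(s)}-\theta_j\|_\infty\le3e^{-\eta\lambda S_0}+\rho\le2\rho,
$$

and so $\|w_j^{(s)}-\theta_j\|_\infty\le3\rho$. Induction on $j$ gives this bound for block $k$ at time $S$.

In both cases, $|t(w_k,x)-t(\theta_k,x)|<1/2$ on main images. The top anchor is therefore $t(\theta_k,x)$, which is positive with probability $(q+1)/(2n)$. The expected AP is at least

$$
(1-1/n)\frac{q+1}{2n}\ge\frac1{2k}.
$$

This proves (a).

### A2.3. Lower Bound

Let $\mu$ be the same distribution with $y$ and $b$ uniform. Put $T=k-1$ and $\mathcal F_j=\sigma(\theta_1,\dots,\theta_j)$. The density $p$ is at least $1/2$.

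For each fixed $x$ of a main image, $t(\theta_k,x)$ is uniform modulo $q$, because of the first $\log_2q$ entries. Also, each $\theta_{j,i}$ has mean zero. Hence $M_j=p$ on hints with block index at most $j$, and $M_j=1$ elsewhere. Condition (1) of Lemma 2 follows with $A=2$.

Consider two copies of $p-M_j$, independent given $\mathcal F_{j-1}$. On hints with block index $l>j$ they are orthogonal unless $\theta_{l-1}=\theta'_{l-1}$, because distinct parities are orthogonal. On main images their inner product is proportional to

$$
q\Pr_x\big[t(\theta_k,x)\equiv t(\theta_k',x)\bmod q\big]-1.
$$

This vanishes unless the last $k-\log_2q$ entries of $\theta_k$ and $\theta'_k$ agree.

The full inner product is thus nonzero with probability at most $(k+q)2^{-k}$, and its absolute value is at most $q$. By the criterion in Eq. (2), the hiddenness condition holds with $\nu^4=n^32^{-k}$.

Under $M_T$, the positive of a main image is uniform and independent of the features. Every $\mathcal F_T$-measurable ranking rule therefore has expected AP at most $(H_n+1)/n$, averaged over the secrets. Markov's inequality gives condition (3) with $\pi_0=1/(H_n+2)$. Lemma 2 now yields

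$$
\frac{\delta}{H_n+2}\le2^{-k}+10\,m\,n^{3/8}2^{-k/8},
$$

which proves (b). ∎

## A3. Lower Bound for Gaussian Halfspaces

We prove Theorem 2. The case $N=0$ is trivial. Otherwise, set

$$
\Omega^2=C_1N\ln(1/\beta),\qquad K=4N\Omega^2,\qquad\sigma_j=K^{-j},
$$

where $C_1$ is a large absolute constant. Since $N\le\ln(1/\epsilon)$, we have $\ln(5K)=O(\ln\ln(1/(\beta\epsilon)))$. Suitable constants in the theorem therefore ensure $\sigma_N>4\epsilon$ and $d-1\ge\Omega^2$.

### A3.1. Construction

Let $\theta_1,\dots,\theta_N$ be independent and uniform in $\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$. Define

$$
w_j=e_1+\sum_{i\le j}\sigma_i\theta_i,\qquad w^*=w_N/\|w_N\|.
$$

We need two geometric facts. By Hoeffding's inequality, independent copies satisfy $\|\theta_i-\theta_i'\|\ge1$ except with probability $e^{-(d-1)/8}\le e^{-\Omega^2/8}$. Also, any two vectors $w,w'$ of the above form have first coordinate 1 and norm at most $\sqrt2$. Thus $\|w\wedge w'\|\ge\|w-w'\|$, and

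$$
\operatorname{dist}(w,\mathbb Rw')\ge\|w-w'\|/\sqrt2,\qquad\angle(w,w')\ge\|w-w'\|/2. \tag{4}
$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $S$ be the convolution of the sign function with the kernel whose Fourier transform is $\chi$. This kernel is a Schwartz function bounded by $2/\pi$, so $S$ is bounded and 2-Lipschitz. Put

$$
S_j(s)=S(\Omega s/\sigma_j)\quad(0\le j<N),\qquad S_N=\operatorname{sign},\qquad\Delta_j=S_j-S_{j-1}.
$$

Each $\Delta_j$ is integrable and bounded by an absolute constant. Its Fourier transform is at most $2/|\omega|$ in absolute value and vanishes for $|\omega|\le\Omega/\sigma_{j-1}$. Define

$$
F(x)=S_0(w_0\cdot x)+\sum_{j=1}^N\Delta_j(w_j\cdot x).
$$

Rearranging the sum gives

$$
|F(x)-\operatorname{sign}(w^*\!\cdot x)|
\le\sum_{j=1}^N|S_{j-1}(w_{j-1}\cdot x)-S_{j-1}(w_j\cdot x)|
\le\frac{2\Omega}K\sum_{j=1}^N|\theta_j\cdot x| .
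$$

This is at most $1/2$ when all $|\theta_j\cdot x|\le\Omega$. Let $\tilde F=F$ on that event, and $\tilde F=\operatorname{sign}(w^*\!\cdot x)$ elsewhere. The exceptional event has probability at most $2Ne^{-\Omega^2/2}$, so

$$
\|\tilde F-F\|_{L^2}\le CN^{3/2}e^{-\Omega^2/4}. \tag{5}
$$

Let $\mu$ be the law of a Gaussian $x$ with an independent uniform label, and put $p=1+2\beta y\tilde F(x)$. Then $\mathbb E_p[y\mid x]=2\beta\tilde F(x)$, so $p\in\mathcal M(\beta,3)$.

### A3.2. Verification of the Conditions

Take $T=N-1$ and $\mathcal F_j=\sigma(\theta_1,\dots,\theta_j)$. Since $|p-1|\le3\beta$, condition (1) of Lemma 2 holds with $A=1/(12\beta)$.

For hiddenness, fix $i\ge2$ and take copies $w_i,w_i'$ that are independent given $\mathcal F_{i-2}$. Except with probability $e^{-\Omega^2/8}$,

$$
\|w_i-w_i'\|\ge\sigma_{i-1}-2\sigma_i\ge\tfrac34\sigma_{i-1}.
$$

In that case, (4) shows that $w_i\cdot x$ given $w_i'\cdot x$ is Gaussian with standard deviation $s\ge\sigma_{i-1}/2$. Parseval's identity gives

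$$
\big|\mathbb E_x[\Delta_i(w_i\cdot x)\mid w_i'\cdot x]\big|
\le\frac2\pi\int_{\Omega/\sigma_{i-1}}^\infty\frac{e^{-s^2\omega^2/2}}\omega\,d\omega\le e^{-\Omega^2/8}.
$$

By Eq. (2), the function $y\Delta_i(w_i\cdot x)$ is $Ce^{-\Omega^2/32}$-hidden from $\mathcal F_{i-2}$.

In $p-M_j$, the terms of $F$ with $i\le j$ cancel. What remains are the terms with $i>j$, the correction in (5), and their conditional expectations. The closure properties of Appendix A1.1 show that $p-M_j$ is $\nu$-hidden from $\mathcal F_{j-1}$, with $\nu=CN^2e^{-\Omega^2/32}$. For large $C_1$, we have $10\sqrt\nu\le\beta^N$.

For condition (3), take two copies of $w_N$ that are independent given $\mathcal F_T$. By (4), their angle exceeds $2\epsilon$ except with probability $e^{-\Omega^2/8}$. A fixed answer therefore succeeds with probability at most $e^{-\Omega^2/16}\le1/2$.

Lemma 2 gives $\delta/2\le(12\beta)^N+m\beta^N$. Since $12\beta\le\sqrt\beta$, we conclude that $m/\delta\ge\beta^{-N/2}/4$. ∎

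## A4. A Convex Loss for Localization

We prove Theorem 3. In this section, constants and $O(\cdot)$ may depend on $\kappa$. Set

$$
\gamma=\frac1{1000\kappa^5},\quad\xi=\frac1{400\kappa^3},\quad\rho=1-\frac\gamma{88\kappa^2},\quad
\sigma_0=1,\quad\sigma_j=\gamma\kappa\rho^{j-1}\ \ (j\ge1).
$$

Then $\sum_{j\ge1}\sigma_j=88\kappa^3$. Let $T=O(\ln(1/\epsilon))$ be the least integer with $2\kappa\rho^T\le\epsilon/2$.

The parameter is $V=(v_0,\dots,v_T)$, with $v_j\in\mathbb R^d$ and $\|v_j\|\le3\kappa$. Put $w_j=\sum_{i\le j}\sigma_iv_i$. The decoder outputs $w_T$.

### A4.1. The Band Iteration

Define

$$
h_0=\frac{\mathbb E[yx]}\beta,\qquad
h_j=\frac{\mathbb E\big[yx\,\mathbf 1\{|w_{j-1}\cdot x|<\sigma_j\}\big]}{\beta\sigma_j}.
$$

The vector $h_j$ is continuous in $w_{j-1}\ne0$. Write $w^\perp$ for the component of $w$ orthogonal to $w^*$.

**Lemma 3.** *Suppose the distribution is in $\mathcal M(\beta,\kappa)$ and $\|v_i-h_i\|\le\xi$ for all $i\le j$. Then $w_j\cdot w^*\ge0.57$, $\|w_j\|\le1.8\kappa$ and $\|w_j^\perp\|\le\kappa\rho^j$.*

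*Proof.* We have $h_0\cdot w^*\ge\sqrt{2/\pi}$ and $\|h_0\|\le\kappa\sqrt{2/\pi}$, which gives the case $j=0$.

For the induction step, abbreviate $w=w_{j-1}$, $h=h_j$, $\sigma=\sigma_j$ and $r=\|w^\perp\|$. Since $1/2\le\|w\|\le2\kappa$, the band has probability between $0.24\sigma/\kappa$ and $2\sigma$. Conditionally on the band, the second-moment matrix of $x$ is at most $I$, and the mean of $|w^*\!\cdot x|$ is at least $\sqrt{2/\pi}\,r/\|w\|$. Therefore

$$
\|h\|\le2\kappa,\qquad|h\cdot w|\le2\kappa\sigma,\qquad h\cdot w^*\ge\frac r{11\kappa^2}. \tag{6}
$$

Thus adding $\sigma h$ does not decrease the $w^*$ component, and it increases the norm by at most $8\kappa^2\sigma^2$. These increases sum to at most $0.704\kappa$. The errors $\sigma_i(v_i-h_i)$ have total length at most $89\kappa^3\xi<0.223$. This proves the first two bounds.

Since $w\cdot w^*\ge1/2$, (6) also gives

$$
\|(w+\sigma h)^\perp\|^2\le r^2-\frac{\sigma r}{11\kappa^2}+8\kappa^2\sigma^2 .
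$$

Here $0\le r\le\bar r:=\kappa\rho^{j-1}$ and $\sigma=\gamma\bar r$. The right side is convex in $r$, and at both endpoints it is at most $\bar r^2(1-\gamma/(22\kappa^2))$. Hence

$$
\|w_j^\perp\|\le\bar r\Big(1-\frac\gamma{44\kappa^2}+\gamma\xi\Big)\le\rho\,\bar r. \qquad∎
$$

### A4.2. The Loss and Its Convexity

Let $\tau\in(0,1)$ be a small constant, and let $\omega=c\,\tau\beta^2$ with $c$ small. Define

$$
P(w)=\sqrt{2/\pi}\,\big(\|w\|^2+\tfrac14-(\|w\|-\tfrac12)_+^2\big).
$$

For $\|w\|\ge1/2$, this equals $\mathbb E|w\cdot x|$. Before normalization, the loss is $\ell=\sum_{j=0}^T\omega^j\ell_j$, where

$$
\ell_0=\tfrac12\|v_0\|^2-\frac{y\,v_0\cdot x}\beta,\qquad
\ell_j=\tfrac12\|v_j\|^2+\frac{\max\{|w_{j-1}\cdot x|,\ \sigma_j(1-\tau\beta\,y\,v_j\cdot x)\}-P(w_{j-1})}{\tau\beta^2\sigma_j^2}.
$$

The only non-convex terms are the quadratics $-\|w_{j-1}\|^2$ in $-P$. Since $\sigma_i/\sigma_j\le C2^{j-i}$ for $i<j$, the Cauchy–Schwarz inequality gives

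$$
\sum_{j\ge1}\frac{\omega^j\|w_{j-1}\|^2}{\tau\beta^2\sigma_j^2}
\le\frac C{\tau\beta^2}\sum_i\omega^i\|v_i\|^2\sum_{l\ge1}(8\omega)^l
\le\frac14\sum_i\omega^i\|v_i\|^2 .
$$

A nonnegative quadratic form is convex. Consequently $\ell-\frac14\sum_j\omega^j\|v_j\|^2$ is convex for every example. The same holds after deleting all terms that depend on the example.

### A4.3. Location of the Minimizer

Let $J_j=\mathbb E\ell_j$. Suppose $j\ge1$ and $\|w_{j-1}\|\ge1/2$. With $s=w_{j-1}\cdot x/\sigma_j$ and $t=v_j\cdot x$,

$$
J_j=\tfrac12\|v_j\|^2+\frac{\mathbb E(1-|s|-\tau\beta yt)_+}{\tau\beta^2\sigma_j}.
$$

Expand the positive part to first order in $t$. The remainder lies between 0 and

$$
\tau\beta|t|\,\mathbf 1\{|1-|s||\le\tau\beta|t|\}.
$$

Write $t=t_\perp+as$, where $t_\perp$ is independent of $s$ and $|a|\le6\kappa\sigma_j\le1/2$. On the displayed event, $|t|\le2|t_\perp|+1$. The density of $s$ is at most $\sigma_j$, so the expected remainder is $O(\tau^2\beta^2\sigma_j)$. We obtain

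$$
J_j=\tfrac12\|v_j-h_j\|^2+B_j(w_{j-1})+O(\tau),\qquad0\le J_j\le\frac C{\tau\beta^2}, \tag{7}
$$

where $B_j$ does not depend on $v_j$. For $j=0$, the first identity holds with a constant $B_0$ and no error term.

Let $\mathcal G$ be the set of $V$ with $\|v_j-h_j\|\le\xi/2$ for all $j$. By Lemma 3 and (6), it is a nonempty compact subset of the interior of the parameter domain, and (7) holds on it. Let $V^*$ minimize $\mathbb E\ell$ over $\mathcal G$.

Suppose constraint $j$ is tight at $V^*$. Keep the earlier blocks, and successively reset $v_i=h_i$ for $i\ge j$. The new point is in $\mathcal G$. By (7), the risk decreases by at least

$$
\omega^j\Big(\frac{\xi^2}8-O(\tau)-O\Big(\frac\omega{\tau\beta^2}\Big)\Big).
$$

This is positive for small $\tau$ and $c$, a contradiction.

Thus $V^*$ is interior to $\mathcal G$. It is a local minimizer, and hence a global minimizer by convexity. Lemma 3 gives $\angle(w_T(V^*),w^*)\le2\kappa\rho^T\le\epsilon/2$.

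### A4.4. Tolerance and Normalization

The convexity established in Appendix A4.2 gives

$$
\mathbb E\ell(V)-\mathbb E\ell(V^*)\ge\tfrac14\omega^T\|V-V^*\|^2 .
$$

Excess risk at most $\delta_0=c'\epsilon^2\omega^T$ therefore moves $w_T$ by at most $\epsilon/8$, and its direction by at most $\epsilon/2$.

On the parameter domain, the terms of $\ell$ that depend on the example are $O((1+\|x\|)/\beta)$, and the others are $O(1)$. Delete the former whenever

$$
\|x\|>R_0:=\sqrt d+C\sqrt{\ln(2d/(\beta\delta_0))}.
$$

Convexity is preserved. By Gaussian concentration, the risk changes uniformly by at most $\delta_0/4$, so the truncated loss has tolerance $\delta_0/2$.

Its range has length $O(R_0/\beta)$. After rescaling to $[0,1]$, the cost is

$$
O\Big(\frac{d(T+1)R_0}{\beta\delta_0}\Big)\le d^{3/2}(2/\beta)^{O(\ln(1/\epsilon))}.
$$

This proves (a).

### A4.5. Adversarial Labels

Take $\beta=\kappa=1$, and let $w^*$ attain $\mathrm{opt}$. We may assume that $\mathrm{opt}$ is below a small absolute constant, since otherwise (b) is trivial.

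Define $h_j$ with the actual labels, and $h_j^\circ$ with the labels $\operatorname{sign}(w^*\!\cdot x)$. The bound $\|h_j\|\le2$ and the expansion (7) hold for any labels when $\|w_{j-1}\|\ge1/2$. Under the same condition, and also for $j=0$, the Cauchy–Schwarz inequality gives

$$
\|h_j-h_j^\circ\|\le2\sqrt{2\,\mathrm{opt}/\sigma_j}.
$$

Let $j_*\le T$ be the last index with $\sigma_{j_*}\ge32\,\mathrm{opt}/\xi^2$. On $\mathcal G$, induction gives $\|v_j-h_j^\circ\|\le\xi$ for $j\le j_*$, so Lemma 3 applies up to $j_*$.

If $j_*<T$, the remaining steps have total length at most $3\sigma_{j_*+1}/(1-\rho)=O(\mathrm{opt})$. The bounds $w_j\cdot w^*\ge1/2$ and $\|w_j\|\le2$ therefore persist. Moreover, $\rho^{j_*}=\sigma_{j_*+1}/\gamma=O(\mathrm{opt})$.

In either case, $\angle(w_T,w^*)\le O(\mathrm{opt})+\epsilon/2$ throughout $\mathcal G$. The arguments of Appendices A4.3 and A4.4 now give angle $O(\mathrm{opt})+\epsilon$ at every point within tolerance. The classification error is at most $\mathrm{opt}+\angle(w_T,w^*)/\pi$, which proves (b). ∎
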